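# The cage exponent and the free-volume law at the jamming threshold of the non-convex perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica theory of the non-convex spherical perceptron predicts power laws on both sides of the SAT/UNSAT threshold. Of its three non-trivial exponents, those of the gaps and of the forces have recently been proved at margin $-1$, coming from the UNSAT side. Here we treat the SAT side, along the whole non-convex jamming line. At distance $\delta$ from the line, the cage size $1-q_M$ equals, up to a factor $\delta^{o(1)}$, the solution of $\Delta=\delta\,G(\sqrt\Delta)$, where $G$ is the cumulative distribution of positive gaps at jamming. The $N$-th smallest gap of a uniformly random solution is $\sqrt\Delta$ to the same accuracy. At margin $-1$ this proves the third exponent: $1-q_M=\delta^{\kappa+o(1)}$ with $1.4157353<\kappa<1.4157358$. On the whole line we also prove the free-volume law for the entropy and the linear vanishing of the pressure, both with their constants. No scaling ansatz is assumed.

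## I. Introduction

A random constraint satisfaction problem with continuous variables jams when the volume of its set of solutions shrinks to zero. The spherical perceptron with negative margin is the simplest non-convex example [2]. Franz, Parisi, Sevelev, Urbani and Zamponi [1] solved it by the replica method and recovered the critical behavior of hard spheres in infinite dimension [3]. Three non-trivial exponents appear. Two of them, $\gamma$ and $\theta$, describe the small gaps and the weak forces at the threshold. The third describes the approach from the satisfiable (SAT) phase, where the cage size $1-q_M$ vanishes as $\epsilon^\kappa$ with $\kappa\simeq1.41574$. The derivation in [1] starts from a scaling ansatz, and it leaves two points to numerics. One is that the parameter $\epsilon$ of the ansatz is proportional to the distance from the jamming line. The other is that the pressure on the UNSAT side is linear in this distance.

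Part of this picture is now rigorous. Parisi and Zamponi [4] derived the exponent relations of Wyart and collaborators [5, 8] from the scaling equations, which they take as given. OpenAI proved the Parisi formula for the free energy [6]. In a second paper [7] they constructed the jamming point at margin $-1$ from the UNSAT side and proved isostaticity. They also obtained $\gamma$ and $\theta$ there, by a computer-assisted argument. Their theorem does not describe how the space of solutions collapses on the SAT side, and we know of no earlier rigorous result on $\kappa$.

Our main result, Theorem 2, describes this collapse at every point of the non-convex jamming line. Together with the value of $\gamma$ from [7], it gives $\kappa$ at margin $-1$. We also settle the two points left open in [1], for the approach to the line at fixed density.

The idea is to compare the SAT solution with the critical one on a single Wiener space. We bound the entropy from above and from below so tightly that the two solutions must agree down to a scale $\Delta$. Below that scale, too many weak contacts would open for the SAT equations to remain satisfied, and this locates the cage.

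Several ingredients are borrowed. Martingale forms of Parisi functionals appear in [10, 11] and build on the control representation of [12]. The convex martingale problem at jamming is used in [7] at margin $-1$. That paper also proves, at that margin and with constants in place of our factors $\tau^{o(1)}$, the relations between gaps, forces and susceptibility that we extend to the whole line in Sec. IV. Our trial state is modeled on the logarithmic contact potential of Brito and Wyart [9]. The link between the cage and a crossover gap goes back to the physical argument of [8].

Sec. II defines the model and states the results. Sec. III sets up the variational equations, and Sec. IV analyzes their solution on the jamming line. Secs. V and VI treat the approach from the SAT and the UNSAT side. The passage from finite $N$ and the estimates on the Parisi equation are in the appendices.

## II. Definition of the model and main results

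### A. The model

Let $\vec X$ range over the sphere $|\vec X|^2=N$, with uniform probability measure $\mathrm{Vol}$. Given independent standard Gaussian patterns $\vec\xi^{\,i}$, $1\le i\le\lfloor\alpha N\rfloor$, the gaps and the energy are
$$h_i=\frac{\vec\xi^{\,i}\cdot\vec X}{\sqrt N}-\sigma,\qquad H_\sigma=\frac12\sum_i(h_i)_-^2 .$$
We fix $\alpha>2$, so that the threshold lies at negative margin, and we vary $\sigma$. The ground state energy and the entropy are the limits in probability
$$e(\sigma)=\lim\frac{\min H_\sigma}N,\qquad s(\sigma)=\lim\frac1N\log\mathrm{Vol}\{H_\sigma=0\}.$$
Their existence is part of what we prove, for $s$ below the threshold. The pressure is $p=\partial_\sigma e/\alpha$. Derivatives of $e$ and $s$ may be taken from either side.

Throughout, $B$ is a Brownian motion on $[0,1]$, $\tau=\tau_t=1-t$, and $E_t,P_t$ are conditional on the path up to time $t$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. We use two known results.

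**Fact A** [6]. *For bounded continuous $\psi$, the quantity $N^{-1}\log\int e^{\sum_i\psi(h_i)}d\mathrm{Vol}$ converges, in expectation and in probability, to*
$$\inf_x\Big\{\frac12\int_0^1\Big(\frac1\lambda-\frac1\tau\Big)dt+\alpha\sup_uE\Big[\psi\Big(B_1-\sigma+\int_0^1xu\,dt\Big)-\frac12\int_0^1xu^2dt\Big]\Big\}.\tag1$$
*Here $x:[0,1]\to[0,1]$ is nondecreasing, $\lambda(t)=\int_t^1x$, and $u$ is a progressively measurable control of finite cost.*

**Fact B** [7]. *At $\sigma=-1$ there is an $\alpha_c$ such that the probability of satisfiability tends to $1$ for $\alpha<\alpha_c$ and to $0$ for $\alpha>\alpha_c$. Let $G_J(u)$ be the limit of the expected fraction of gaps in $(\eta,u]$ under the Gibbs measure $e^{-\beta H}$, as $N\to\infty$, $\beta\to\infty$, $\alpha\downarrow\alpha_c$, $\eta\downarrow0$, in this order. Then $G_J(u)=u^{1-\gamma+o(1)}$ as $u\downarrow 0$, with $0.4126930<\gamma<0.4126934$.*

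In the SAT phase, the Parisi function $x(q)$ is the minimizer of (1) for the hard constraint $e^\psi=1_{\{h\ge0\}}$. We will see that it is unique. As in [1], $q_M$ is the largest point of the support of $dx$.

### B. Results

**Theorem 1 (jamming line and UNSAT side).** *There is $\sigma_J<0$ such that $s$ is finite for $\sigma<\sigma_J$ and $e>0$ for $\sigma>\sigma_J$. There are random variables $Y_J\ge0$ and $f>0$, with $P(Y_J=0)=1/\alpha$, $Ef=1$ and $Ef^2<\infty$, for which the following holds.*

1. *At $\sigma_J$, the empirical law of the gaps converges in probability to the law of $Y_J$, uniformly over all configurations with $H\le\eta N$, as $N\to\infty$ and then $\eta\to0$.*
2. *At $\sigma=\sigma_J+\delta$, as $\delta\downarrow0$,*
$$e\sim\frac{\delta^2}{2Ef^2},\qquad \alpha p\sim\frac{\delta}{Ef^2}.$$
*In a ground state, the empirical law of $(h_i)_-Ef^2/\delta$ converges, as $N\to\infty$ and then $\delta\to0$, to the law of $f$ with weight $1/\alpha$ plus an atom at zero.*
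3. *The functions $G(u)=P(0<Y_J\le u)$ and $\mathcal F(y)=P(f\le y)$ satisfy, as $u\downarrow0$,*
$$u^{2/3+o(1)}\le G(u)\le u^{1/2+o(1)},\qquad \mathcal F\big(u/G(u)\big)=G(u)\,u^{o(1)} .$$

**Theorem 2 (SAT side).** *Let $\sigma=\sigma_J-\delta$ and $\Delta=\sup\{\tau\le1:\tau\le\delta\,G(\sqrt\tau)\}$. As $\delta\downarrow0$:*

1. *The cage size is $1-q_M=\Delta\,\delta^{o(1)}$. In particular $\delta^{3/2+o(1)}\le1-q_M\le\delta^{4/3+o(1)}$.*
2. *The $N$-th smallest gap of a uniformly random solution converges in probability, as $N\to\infty$, to a number $h_*=\sqrt\Delta\,\delta^{o(1)}$.*
3. *The entropy obeys the free-volume law*
$$s=\log\delta+1-\tfrac12\log2\pi-E\log f+O\big(\Delta\,\delta^{-1-o(1)}\big),\qquad-\partial_\sigma s\sim1/\delta .$$
4. *The ratio $x(q)/\delta$ converges to a nondecreasing function $x_J(q)$ at its continuity points, and $x_J(1-\tau)=G(\sqrt\tau)\,\tau^{-1+o(1)}$ as $\tau\downarrow0$.*

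**Corollary 3 (exponents).** *At any point of the line where $G(u)=u^{1-\gamma+o(1)}$ for some $\gamma$, one has $\mathcal F(y)=y^{1+\theta+o(1)}$ with $\theta=1/\gamma-2$, and*
$$1-q_M=\delta^{\kappa+o(1)},\qquad h_*=\delta^{\kappa/2+o(1)},\qquad x_J(q)=(1-q)^{-1/\kappa+o(1)},\qquad\kappa=\frac2{1+\gamma}.$$
*This is the case at $\alpha=\alpha_c$, where $\sigma_J=-1$ and $1.4157353<\kappa<1.4157358$.*

The two theorems use only Fact A. Fact B enters only in the last sentence of the corollary.

## III. Basic equations

### A. The variational formula as a convex problem

Let $\mathcal W$ be the set of weights $w=1/\lambda$, where $\lambda$ is positive, nonincreasing and concave on $[0,1)$. It is a convex cone, because the harmonic mean is concave and increasing. We write $x=-\dot\lambda$ and $b=xw=\dot w/w$. Concavity gives $0\le b\le1/\tau$, so $w$ is nondecreasing and $\tau w$ is nonincreasing. The weights with finite value in (1) form the convex set
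$$\mathcal A=\Big\{w\in\mathcal W:\ w\ge1/\tau,\ \int(w-1/\tau)<\infty\Big\}.$$
For $Z=EZ+\int_0^1\zeta\,dB$ put
$$\|Z\|_w^2=w(0)(EZ)^2+\int_0^1w\,E\zeta^2dt,\qquad Q_\sigma(w)=\min\{\|Z\|_w^2:\ B_1-\sigma+Z\ge0\},$$
$$\mathcal L(w,Z)=\frac12\int_0^1\Big(w-\frac1\tau\Big)dt-\frac\alpha2\|Z\|_w^2,\qquad\mathcal P_\sigma(w)=\frac12\int_0^1\Big(w-\frac1\tau\Big)dt-\frac\alpha2Q_\sigma(w).$$
Thus $Q_\sigma$ is a Hilbert space projection, and $\mathcal P_\sigma$ is convex in $w$. We work with
$$s(\sigma)=\inf_{w\in\mathcal A}\mathcal P_\sigma(w),\qquad e(\sigma)=\frac12\sup_{w\in\mathcal W\cap L^1}\Big\{\alpha Q_\sigma\Big(\frac w{1+w}\Big)-\int w\Big\}.\tag2$$
Appendix A shows that these are the limits of Sec. II. Since $Q_\sigma$ is convex in $\sigma$, the function $s$ is concave and $e$ is convex.

### B. The Parisi equation and its two martingales

Call $w\in\mathcal W$ *terminally linear* if $\lambda$ is proportional to $\tau$ near $t=1$. Put $z=h/\sqrt\tau$. Dots and primes denote derivatives in $t$ and $h$. The next lemma is proved in Appendix B. Its constants do not depend on $w$ and are uniform for bounded $\sigma$.

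**Lemma 4.** *Let $w\in\mathcal W$ be terminally linear or square integrable. There is a solution $m(t,h)$ of*
$$\dot m+\tfrac12m''+b\,m(1+m')=0\tag3$$
*with the following properties, where $F=-m'$, $U=1-F$ and $\mu=m''$.*

*(a) One has $0<F<1$, $\mu\ge0$ and $\varphi(z)-z\Phi(-z)\le m/\sqrt\tau\le\varphi(z)/\Phi(z)$. For $|z|\le R$, both $FU$ and $\sqrt\tau\mu$ are at least $c_R>0$. Moreover $U\le Cz^{-2}$ for $z<0$, $F\le Ce^{-z^2/4}$ for $z>0$, and $\sqrt\tau\mu\le C_\varepsilon(FU)^{1-\varepsilon}$ for every $\varepsilon>0$.*

*(b) Evaluate these functions along $dh_t=bm\,dt+dB_t$, $h_0=-\sigma$. Set $M=wm\ge0$ and $Y=h+m\ge0$. Then*
$$dM=-wF\,dB,\quad dY=U\,dB,\quad dF=-bFU\,dt-\mu\,dB,\quad\frac d{dt}E\mu=b\,E[(3F-1)\mu].\tag4$$
*The minimizer in $Q_\sigma(w)$ is $Z=m_0-\int F\,dB=Y_1-B_1+\sigma$. If $w$ is terminally linear, then $\partial_\sigma Q_\sigma=2M_0$.*

*(c) Let $\nu(t)=E(F_tU_t)^2$. For $t\ge1/2$, the density of $h_t$ is at most $Cw(t)/w(0)$. For $R\ge1$ and Lipschitz $0\le\psi\le1$,*
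$$E[e^{-z_t};z_t\ge-1]\le C\nu,\qquad P(0\le z_t\le R)\le CR\,\nu,\tag5$$
$$E\psi'(h_t)\ge-C_\varepsilon\frac{w(t)}{w(0)}\big(E\psi(h_t)\big)^{1-\varepsilon}.\tag6$$

*(d) For $t<r<1$ and $0<k<1$,*
$$P_t\Big(\inf_{[t,r]}F\le k\Big)\ge2\Phi\Big(-\frac{M_t}{k\,(\int_t^rw^2)^{1/2}}\Big),\qquad E_t(F_rU_r)^2\ge\Big(\frac{\tau_r}{\tau_t}\Big)^C(F_tU_t)^2.\tag7$$

*(e) If $w\in L^2$, the events $\{Y_1=0\}$ and $\{M_1>0\}$ coincide almost surely. Calling this event $\mathcal C$, one has $F_1=1_{\mathcal C}$. For every $\tilde Z$,*
$$\|\tilde Z\|_w^2=\|Z\|_w^2+2E[M_1(\tilde Z-Z)]+\|\tilde Z-Z\|_w^2.\tag8$$

One may think of $Y$ as the expected gap, $M$ as the expected force, and $F$ as a smoothed indicator of contact. By (4), $F$ is a supermartingale. Because $F,U\le1$, the increments of $Y$ and $M$ on $[t,r]$ are sub-Gaussian, with variances at most $r-t$ and $\int_t^rw^2$.

### C. Variational equations in the SAT phase

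Define
$$a=\alpha EF_t-1,\qquad\Gamma=1-\alpha EF_t^2,\qquad D=\alpha EM_t^2-\int_0^tw^2 .$$
Then $\dot D=-w^2\Gamma$.

**Proposition 5.** *Let $\sigma_J=\sup\{\sigma:s(\sigma)>-\infty\}$. Then $-\infty<\sigma_J<0$. For $\sigma<\sigma_J$, the functional $\mathcal P_\sigma$ has a unique minimizer $w$. The support $\Sigma$ of $dx$ lies in $[t_0,q_M]$, where $q_M<1$ and $t_0>0$ is uniform for bounded $\sigma$. One has*
$$\mathcal L(\tilde w,Z)\ge\mathcal L(w,Z)=s\qquad(\tilde w\in\mathcal A),\tag9$$
$$D(t)=0,\qquad\Gamma(t)\ge0,\qquad\int_t^rD=0\qquad(t,r\in\Sigma),\tag{10}$$
*and, for $t\le q_M$,*
$$a=\lambda(K+xD),\qquad\alpha E[Y_tM_t]=1+K\tau+\lambda D,\qquad K=\alpha|\sigma|M_0-1.\tag{11}$$
*As $\sigma\uparrow\sigma_J$, one has $M_0\to\infty$ and $\int_0^{q_M}w^2\le CM_0^2$.*

**The threshold –** We have $\mathcal P_\sigma(k+1/\tau)\le\frac k2\big(1-\alpha E(B_1-\sigma)_-^2\big)$. Since $\alpha>2$, letting $k\to\infty$ shows that $\sigma_J<0$. In the other direction, let $Z$ be the minimizer for the weight $1/\tau$. Use $EF_t^2\le F_0$ and $\int(w-1/\tau)\ge(1-\varepsilon)w(0)-C_\varepsilon$. They show that $\mathcal L(\cdot,Z)$, and hence $\mathcal P_\sigma$, is bounded below whenever
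$$\alpha(F_0+m_0^2)<1.\tag{12}$$
This holds for very negative $\sigma$.

**Existence –** By Lemma 4, $M_0$ is comparable to $w(0)$. Approximating $w\in\mathcal A$ by the terminally linear weight $\max(w,(1+\varepsilon)/\tau)$ gives
$$c\,\eta\,w(0)\le Q_{\sigma+\eta}(w)-Q_\sigma(w)\le C\eta\,w(0)\qquad(0<\eta\le1).\tag{13}$$
So $\mathcal P_\sigma(w)\ge cw(0)-C$ when $\sigma<\sigma_J$. The weights with $w\ge1/\tau$ and $w(0)\le C$ form a compact set for locally uniform convergence. On this set $w\le C/\tau$, so the norms are equivalent and $\mathcal P_\sigma$ is lower semicontinuous. A minimizer therefore exists.

**Stationarity –** Let $w$ be any minimizer. The projection depends continuously on the weight, so differentiating along segments gives (9). Until we know that $w$ is terminally linear, $M$ stands for $w(0)EZ+\int w\zeta\,dB$.

Apply (9) to $\tilde\lambda=(1-\varepsilon)\lambda+\varepsilon\min(\tau,1-r)$, let $\varepsilon\to0$ and integrate by parts. This gives
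$$\int dx(t)\int_0^tD\ \ge\ \int_0^rD\qquad(0\le r<1).$$
The integrals converge because $|D|\le C/\tau$ and $\int(1-x)/\tau<\infty$. Hence every point of $\Sigma$ maximizes $r\mapsto\int_0^rD$.

Since $\|Z\|_w<\infty$, dominated convergence gives $\tau EM_t^2\to0$, while $\tau\int_0^tw^2\ge t$. So $D<0$ near $1$. Therefore $q_M<1$ and Lemma 4 applies. Next, $D(t)\ge w(0)^2(c-t/\tau)$ is positive on an interval $[0,t_0]$, so $\Sigma$ avoids this interval. The conditions for an interior maximum are (10).

By (9), two minimizers have the same $Z$, hence the same $F$. They then have the same $b=-\frac{d}{dt}EF/E[FU]$. Both equal $1/\tau$ near $1$, so they coincide.

**Conservation laws –** By (4), $\frac d{dt}(wa)=x\dot D$. Since $D=0$ on $\Sigma$, this gives $wa=K+xD$ for a constant $K$. Next,
$$\frac d{dt}\alpha E[YM]=-w(a+\Gamma)=-K+\frac d{dt}(\lambda D).$$
At $t=q_M$ one has $m=\sqrt\tau\varphi/\Phi$, so that $YM=F$. This fixes the constant of integration in (11). Evaluating (11) at $t=0$ gives $K$.

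**Approach to $\sigma_J$ –** Suppose $w(0)$ stayed bounded along a sequence $\sigma\uparrow\sigma_J$. Then $\mathcal P_{\sigma_J}$ would have a minimizer, unique by the argument above. Compactness and convexity would give $\mathcal P_{\sigma_J}(w)\ge cw(0)-C$. By (13), $s$ would be finite slightly above $\sigma_J$, a contradiction. So $M_0\to\infty$, and eventually $K>0$.

Then $EF_{q_M}\ge1/\alpha$ by (11). By optional stopping, $F$ stays above $1/(2\alpha)$ on $[0,q_M]$ with probability at least $1/(2\alpha)$. The first inequality in (7) now gives $\int_0^{q_M}w^2\le CM_0^2$. ∎

## IV. The solution on the jamming line

### A. Construction and isostaticity

Divide the minimizer by $\alpha M_0$ and let $\sigma\uparrow\sigma_J$. Since $w(0)\le1/(1-q_M)$, we have $q_M\to1$. Along a subsequence the rescaled weights converge locally uniformly to a square integrable weight. The functions $m$ and the processes converge with them (Appendix B). In this section all symbols refer to this limit.

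Each point of its support $\Sigma\subset[t_0,1)$ is a limit of support points, so (10) persists. We also have $\alpha M_0=1$ and
$$a=\lambda(K+xD)\ge0,\qquad\alpha E[Y_tM_t]=K\tau+\lambda D,\qquad K=|\sigma_J|.\tag{14}$$
In (9), take the minimizer plus $\tilde w$ as the trial weight. Fatou's lemma then gives
$$\alpha\|Z\|_{\tilde w}^2\le\int\tilde w\qquad(\tilde w\in\mathcal W).\tag{15}$$
Choosing $\tilde w=1/(\tau+\varepsilon)$ and letting $\varepsilon\to0$ gives $\Gamma(1)\ge0$. But $F_1=1_{\mathcal C}$, so $\Gamma(1)=-a(1)\le0$. Hence $\alpha P(\mathcal C)=1$, which is isostaticity. We put $Y_J=Y_1$, and we let $f$ be $M_1$ conditioned on $\mathcal C$.

The set $\Sigma$ accumulates at $1$. Otherwise $\lambda$ would be affine near $1$, with $\lambda(1)>0$ because $w\in L^2$. Then $Y_1M_1=0$ and (14) would give $D(1)=0$ and $a(1)=K\lambda(1)>0$, which is false. Letting $t\to1$ along $\Sigma$, we obtain $\lambda(1)=0$ and
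$$Ef^2=\alpha EM_1^2=\int w^2,\qquad\alpha\|Z\|_w^2=\int w.\tag{16}$$
For the last identity, note that $\alpha\|E_tZ\|_w^2-\int_0^tw=\lambda D+\int_0^txD$, which vanishes on $\Sigma$ by (10).

The critical weight is unique in the following sense. Suppose $\tilde w\in\mathcal W\cap L^2$ satisfies $\alpha Q_{\sigma_J}(\tilde w)\ge\int\tilde w$. By (15), $Z$ is its minimizer. So it has the same $F$ and the same $b$, and it is a multiple of $w$.

### B. Scaling form of the critical solution

Put
$$g=\alpha E[FU],\qquad A=a+g=2a+\Gamma,\qquad n=\sqrt\tau\,E\mu,\qquad\ell(t)=\Big(\int_t^1w^2\Big)^{1/2}\ge w\sqrt\tau .$$
From (4), (14) and isostaticity,
$$\dot a=-bg,\qquad-\dot A=\alpha E[\mu^2+2bFU^2],\qquad A=2K\lambda-\frac d{dt}(\lambda^2D),\tag{17}$$
$$A=\alpha E[U_1^2-U_t^2]\ge\alpha E(F_1-F_t)^2,\qquad|\Gamma|\le A.\tag{18}$$
We write $u\preceq v$ if $u\le C_\varepsilon\tau^{-\varepsilon}v$ for every $\varepsilon>0$, and $u\approx v$ if this holds in both directions. A quantity is *negligible* if it is smaller than every power of $\tau$.

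**Proposition 6.** *With $\tau=\tau_t$:*

1. *$A\approx\nu\approx n\approx\lambda$ and $\ell\approx w\sqrt\tau$.*
2. *$\lambda\preceq\tau^{1/4}$, and $(\tau_t/\tau_r)^{1/3}\preceq\lambda(t)/\lambda(r)\preceq(\tau_t/\tau_r)^{1/6}$ for $r\le t$.*
3. *$E[F_r;M_r\le\ell(t)]\preceq\lambda(t)$ for all $r\in[t,1]$.*
4. *$G(\sqrt\tau)\approx\mathcal F(w\sqrt\tau)\approx\lambda$.*

Parts 2 and 4 give Theorem 1(3).

### C. Proof of the scaling form

It suffices to consider $t$ close to $1$. Lemma 4(a), Jensen's inequality and (5) give, for all $\varepsilon,\eta>0$,
$$n\le C_\varepsilon A^{1-\varepsilon},\qquad\tau E\mu^2\le\min(Cn,\,C_\varepsilon\nu^{1-\varepsilon}),\qquad E[FU^2]\le C\nu\le\eta g+C_\eta n.\tag{19}$$
By (4), $-b\le\frac d{dt}\log E\mu\le2b$.

We also use (7) in the following form. Once $F$ has fallen to $k$, the event $\mathcal C$ has conditional probability at most $k$. Hence
$$P_t(\mathcal C^c)\ge2(1-k)\,\Phi\big(-M_t/(k\ell)\big).\tag{20}$$
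Taking $k=1/2$ and using (18), we get
$$E[F_t^2;M_t\le2\ell]\le CA.\tag{21}$$

**Points of the support –** Let $t_1\in\Sigma$, and mark values at $t_1$ with the index $1$. In this step and the next two, $\preceq$ refers to $\tau_1$. By (10) and (14), $A_1\ge2a_1=2K\lambda_1\ge c\tau_1$.

Define $t_2$ by $w(t_2)=e^2w_1$. Then $a_1\ge\int_{t_1}^{t_2}bg\ge2(A(t_2)-a_1)$, so $A(t_2)\le\frac34A_1$. For $t_1\le r\le t\le t_2$ we have $n(t)\le C\sqrt{\tau_t/\tau_r}\,n(r)$. So (17) and (19), with $\eta$ small, give
$$A(r)-A(t_2)\le\tfrac18A_1+Cn(r).$$
Taking $r=t_1$ gives $A_1\le Cn_1$.

Next take $r$ with $\tau_r=\tau_1^{1+\varepsilon}$. If $r<t_2$, then $n(r)=o(A_1)$ by (19). So in either case $A$ loses at least $A_1/10$ between $t_1$ and $\min(r,t_2)$. Since $-\dot A\le C_{\varepsilon'}\nu^{1-\varepsilon'}/\tau$ for every $\varepsilon'>0$, there is a time $t'$ with
$$t_1\le t'\le t_2,\qquad\tau_{t'}\ge\tau_1^{1+\varepsilon},\qquad\nu(t')\succeq A_1.\tag{22}$$

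Finally, (17) and (10) give $\int_{t_1}^1A=2K\int_{t_1}^1\lambda$. Hence $A(1-\tau_1/2)\le4K\lambda_1$, and $n_1\le Cn(1-\tau_1/2)\preceq\lambda_1$. Altogether $A_1\approx n_1\approx\lambda_1$.

**The force scale –** We work at the time $t'$ of (22), chosen with $\varepsilon=1$. Put $\rho=\tau^{1/2-\varepsilon}$ for a new small $\varepsilon$. Where $|h|>\rho$ we have $FU\le C\tau^{2\varepsilon}$, so $P(|h|\le\rho)\succeq A_1$.

On $\{-\lambda\ell\le h\le0\}$ we have $F\ge c$ and $M\le2\ell$. So (21) and (5) give $P(-\lambda\ell\le h\le\rho)\le C\tau^{-\varepsilon}A_1$.

Suppose $\lambda\ell\ge2\rho$. Apply (6) to the tent function that rises on $[-\lambda\ell,-\rho]$ and falls on $[-\rho,\rho]$. Since $w\le C/(\lambda\ell)$, we obtain $A_1/\rho\preceq\tau^{-\varepsilon}A_1/(\lambda\ell)$.

As $\varepsilon$ is arbitrary, $\ell\preceq w\sqrt\tau$ at $t'$. Since $w(t')\le e^2w_1$, it follows that $\ell_1\preceq w_1\sqrt{\tau_1}$.

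**Holes in the support –** Let $(t_1,t_3)$ be a component of the complement of $\Sigma$, with $\tau_3\le\tau_1/2$. There $\lambda$ is affine, so $\ell_1^2\ge(t_3-t_1)w_1w_3$. Hence $w_3\preceq w_1$. Also
$$c\lambda_3\le n_3\le\sqrt{\tau_3/\tau_1}\,(w_3/w_1)^2\,n_1 .$$
These two bounds give $\tau_3\succeq\tau_1$. So every $\tau$ is within a factor $\tau^{o(1)}$ of a support point on each side.

The functions $A$ and $\ell$ are monotone, while $\lambda$ and $n$ change by bounded factors when $\tau$ is halved. The estimates for these four quantities therefore extend to all $t$. For $\nu$, the upper bound is $\nu\le A$. For the lower bound, choose a support point with $\tau^{1-2\varepsilon}\le\tau_1\le\tau^{1-3\varepsilon}$, and carry (22) forward with the second inequality in (7). This proves part 1.

**Power bounds –** Part 1 says that $E\mu\approx\lambda/\sqrt\tau$. The function $\lambda^2E\mu$ is nonincreasing, which gives the exponent $1/6$. Also $E\mu\le Cw$ by the density bound, which gives $\lambda\preceq\tau^{1/4}$.

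Next we show that $\ell\le C\tau^c$. Define $r_j$ by $\ell(r_j)=2^{-j}$. While $M\ge\ell/4$ we have $z\le C$, so $F\ge c$. In the clock $\int w^2$, the martingale $M$ then has volatility in $[c,1]$. By Girsanov's theorem, it passes from $[2^{-j},2^{1-j}]$ at time $r_j$ to $[2^{-j-1},2^{-j}]$ at time $r_{j+1}$ with probability bounded below. With (21) this gives $A(r_j)\ge c^j$. Thus $\ell^C\le CA\preceq\tau^{1/4}$, as claimed.

Now write $(3F-1)\mu=\frac12\mu+\frac32(FU)'$ and apply (6) to $\psi=FU$. Using part 1 and $w\sqrt\tau\le\ell\le C\tau^c$,
$$\frac d{dt}\log E\mu\ge b\Big(\frac12-C_\varepsilon\frac{w\,g^{1-\varepsilon}}{E\mu}\Big)\ge\frac b2-C\tau^{c/2-1}.$$
So $\sqrt\lambda\,E\mu$ is nondecreasing up to a constant factor. This gives the exponent $1/3$ and proves part 2.

**Gaps and forces –** By time change and reflection, $P_t(\inf_{[t,1]}M\le\ell)\le2\Phi(1-M_t/\ell)$. Compare this with (20) for $k$ close to $1$. The left side is then at most $C_\varepsilon P_t(\mathcal C^c)^{1-\varepsilon}$. Hence
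$$E[F_r;M_r\le\ell]\le E[F_t;F_t\le\tfrac12]+C_\varepsilon P(F_t>\tfrac12,\ \mathcal C^c)^{1-\varepsilon}\preceq A.$$
This is part 3. With $r=1$ it gives $\mathcal F(\ell)\preceq\lambda$.

For the converse, let $\eta=\tau^\varepsilon$. On $\{F_tU_t\ge\eta\}$, Lemma 4(a) gives $c\eta^2\le m/\sqrt\tau\le C\eta^{-1/2}$. Moreover $P_t(M_1>0)\ge M_t^2/(M_t^2+\ell^2)$ by Cauchy–Schwarz. Since $\nu\le P(FU\ge\eta)+\eta g$, we obtain
$$P(F_tU_t\ge\eta)\succeq\lambda,\qquad P(\mathcal C,\ F_tU_t\ge\eta)\succeq\eta^4\lambda.\tag{23}$$
On the event in (23) we have $M_1\le\ell/\eta$, up to negligible probability. So $\mathcal F(\ell/\eta)\succeq\eta^4\lambda$.

For the gaps, $Y_1\ge h_t+B_1-B_t$. By (18) and (5),
$$G(\sqrt\tau)\le P(\mathcal C^c,z_t\le0)+E[\Phi(1-z_t);z_t>0]\le CA.$$
Conversely, $A\le2\alpha E[F_t;\mathcal C^c]$. This is at most $2\alpha G(\tau^{1/2-\varepsilon})$ plus a negligible term, since $F_t$ is negligible unless $z_t\le\tau^{-\varepsilon}/4$.

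By part 2, changing the argument of $G$ or $\mathcal F$ by a factor $\tau^{o(1)}$ changes these bounds by a factor $\tau^{o(1)}$. This proves part 4. ∎

## V. Approaching jamming from the SAT phase

Now let $\sigma=\sigma_J-\delta$. Unbarred symbols refer to the minimizer of Proposition 5, and barred symbols to the critical solution. Both are driven by the same Brownian motion. In this section $\preceq$, $\approx$ and "negligible" refer to powers of $\delta$, and $O^*(v)$ denotes a quantity whose absolute value is $\preceq v$.

We redefine $\Delta$ by
$$\Delta=\delta\,\bar\lambda(t_*),\qquad t_*=1-\Delta .$$
By Proposition 6, this changes $\Delta$ only by a factor $\delta^{o(1)}$, and $\delta^{3/2}\preceq\Delta\preceq\delta^{4/3}$. Put $\lambda_*=\Delta/\delta$ and $r_*=\delta/\sqrt\Delta$.

Cut $[0,t_*]$ into $O(\log(1/\delta))$ consecutive intervals $I_k=[t^k,t^{k+1}]$, on each of which $\tau$ decreases by a factor between $3/2$ and $2$. Write $\tau_k$, $\bar\lambda_k$, $\bar\ell_k$ and $r_k=\sqrt{\tau_k}/\bar\lambda_k\approx\bar\ell_k$ for the values at $t^k$. At the last point of the grid, $r_k=r_*$.

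We measure the distance between the two solutions by
$$\mathcal E=\Delta+\|E_{t_*}(Z-\bar Z)\|_{\bar w}^2,\qquad w=L\varrho\,\bar w,\qquad L=w(0)/\bar w(0).$$
Applying (9) to $w+\bar w$ gives $\alpha\|Z\|^2_{\bar w}\le\int\bar w$. Also $Z-\bar Z=Y_1-\bar Y_1-\delta$. So (8) and (16) give the first bound $\mathcal E\le C\delta$. The main work is to improve it to $\mathcal E\preceq\Delta$.

### A. The process determines the weight

**Lemma 7.** *Fix $\varepsilon>0$. Then $\varrho\to1$ uniformly on $\{\tau\ge\delta^{-\varepsilon}\mathcal E\}$. Let $\epsilon_k$ be the root mean square of $\varrho-1$ on $I_k$. Then*
$$\Delta\max_{[0,t_*]}\varrho+\max_k\epsilon_k\sqrt{\tau_k\Delta}\ \preceq\ \mathcal E^{5/6}\Delta^{1/6}.\tag{24}$$

*Proof.* Consider a window $W=I_k\cup I_{k+1}$, and let $\eta$ be an arbitrarily small power of $\delta$. The event $\Omega=\{\bar F\bar U\ge\eta\text{ at }t^k\}$ has probability $\succeq\bar\lambda_k$, by the argument for (23). For $t\in W$ put
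$$u=E[F_t\mid\Omega],\qquad v=E[F_tU_t\mid\Omega],\qquad d=E\big[|F_t-\bar F_t|\,\big|\,\Omega\big],$$
and define $\bar u,\bar v$ in the same way.

By (4) and (7), we have $\dot u=-bv$, $\dot{\bar u}=-\bar b\bar v$, $\bar v\ge c\eta^2$ and $|\dot{\bar v}|\le C/\tau$. Moreover $|u-\bar u|$ and $|v-\bar v|$ are at most $d$. Therefore
$$\Big|\frac d{dt}\Big(\log\varrho+\frac{u-\bar u}{\bar v}\Big)\Big|=\Big|b\,\frac{\bar v-v}{\bar v}-\frac{(u-\bar u)\dot{\bar v}}{\bar v^2}\Big|\le\frac{Cd}{\eta^4\tau}.$$
The mean of $d^2$ over $W$ is at most $C\bar\lambda_k\mathcal E/(\tau_kP(\Omega))\preceq\mathcal E/\tau_k$. So on $W$, the function $\log\varrho$ differs from a constant by $O^*(\sqrt{\mathcal E/\tau_k})$ in root mean square.

Consecutive windows overlap, and $\varrho=1$ on $[0,t_0]$. Summing over the earlier windows, we may take this constant to be zero. Since $|\dot\varrho/\varrho|\le1/\tau$, we obtain the first claim, together with $\epsilon_k\preceq\sqrt{\mathcal E/\tau_k}$ in that range.

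For $\Delta\le\tau\le\delta^{-\varepsilon}\mathcal E$, we use that $\tau w$ is nonincreasing. With Proposition 6(2), this gives $\varrho\preceq(\delta^{-\varepsilon}\mathcal E/\tau)^{5/6}$. The bounds in the two ranges give (24). ∎

### B. Upper bound on the entropy

For $v>0$ let
$$T(v)=-\frac12\min\Big\{\int_0^1\frac{E\zeta^2}\tau\,dt:\ v+\int_0^1(1+\zeta)\,dB\ge0\Big\}.$$
Lemma 4 with $w=1/\tau$ gives the minimizer. It also gives $T(v)=\log\Phi(z)+\frac12(v-z)^2$, where $z+\varphi(z)/\Phi(z)=v$. Equivalently, $T(v)$ is the maximum of $\text{entropy}-\frac12\text{variance}-\frac12\log2\pi$ over laws on $[0,\infty)$ with mean $v$. Thus $T$ is negative and increasing, and $T(v)\ge-Ce^{-v}$ for $v\ge c$. Comparison with the exponential law gives
$$-v^2/2\le T(v)-1-\log(v/\sqrt{2\pi})\le0.\tag{25}$$

Let $y=\bar M_{t_*}/r_*=\bar m_{t_*}/\sqrt\Delta$ and
$$s_1=\tfrac12\log\Delta+1-\alpha E[\log(\sqrt{2\pi}\,y);\,y\ge1].$$
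Use (9) with $\tilde w=\max(\bar w/\delta,1/\tau)$. This weight equals $\bar w/\delta$ before $t_*$ and $1/\tau$ after. Expand $\|E_{t_*}Z\|^2_{\bar w}$ around $E_{t_*}\bar Z$, and bound the cost after $t_*$ by means of $T$. With $v=Y_{t_*}/\sqrt\Delta$, we find
$$s\le\tfrac12\log\Delta+1+\alpha E[T(v)-yv]-\frac\alpha{2\delta}(\mathcal E-\Delta)+\frac1\delta\int_{t_*}^1\bar w\big(\bar g-\tfrac12\bar\Gamma\big).$$
Here we used $\alpha\bar M_0=1$, (16), and $\alpha E[\bar Y_{t_*}\bar M_{t_*}]=\int_{t_*}^1\bar w\bar g$.

The last integral is $O^*(\Delta)$ by Proposition 6. By (25), $T(v)-yv\le\min(0,-\log(\sqrt{2\pi}y))$. Therefore
$$s\le s_1-\frac\alpha{2\delta}\,\mathcal E+O^*(\lambda_*).\tag{26}$$

### C. Lower bound on the entropy

Under a logarithmic potential, a contact opens by an amount inversely proportional to its force. Accordingly, put
$$\chi=\sqrt\Delta\,\min(y,1/y).$$

**Estimates on $\chi$ –** Split according to the interval $(\bar\ell_{j+1},\bar\ell_j]$ that contains $\bar M_{t_*}$. Parts 3 and 2 of Proposition 6 give
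$$E\big[\bar F_{t_*}\min(1,r_k^2/\bar M_{t_*}^2)\big]\preceq\max_{j\le k}\bar\lambda_j\frac{r_k^2}{r_j^2}\preceq\bar\lambda_k.\tag{27}$$
This is where the exponent $1/3$ is needed.

On $\{y\ge1\}$ we have $\bar F_{t_*}\ge c$. On $\{y<1\}$ we have $\bar z\ge-1$, $\bar U\ge c$, $\bar Y\ge c\sqrt\Delta$ and $y\le Ce^{-\bar z}$, all at time $t_*$. In particular $|\bar F_{t_*}-1_{\{y\ge1\}}|\le C\bar F\bar U$. By (27), (5) and Proposition 6,
$$|\alpha P(y\ge1)-1|+E[y^{-2};y\ge1]+E[e^{-\bar z};y<1]\preceq\lambda_*.\tag{28}$$

We also claim that
$$E|\chi-E_{t^k}\chi|\preceq\sqrt\Delta\,\bar\lambda_k.\tag{29}$$
Let $R=\delta^{-\varepsilon}$. Outside a negligible event, $|\bar M_{t_*}-\bar M_{t^k}|\le Rr_k$. Compare $\chi$ with the variable $(\delta/\bar M_{t^k})1\{\bar M_{t^k}\ge2Rr_k\}$, which is known at time $t^k$.

Where the indicator is one, the difference is at most $CR^2\sqrt\Delta\,r_k^2/\bar M_{t_*}^2$. Where it is zero, $\bar M_{t_*}\le3Rr_k$ and the difference is at most $\sqrt\Delta\min(y,1)$. So (29) follows from (27) and (28).

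**The trial state –** Fix $\vartheta>0$. Let $\tilde Y_{t_*}=\bar Y_{t_*}+\vartheta\chi$. After $t_*$, continue with the minimizer that defines $T$, and call its integrand $-\tilde F$. The resulting $\tilde Z$ is admissible at margin $\sigma$, and $E_{t_*}\tilde Z=E_{t_*}\bar Z+\vartheta\chi-\delta$. With $\tilde v=\tilde Y_{t_*}/\sqrt\Delta$,
$$s\ge\mathcal L(w,\tilde Z)=\tfrac12\log\Delta+\alpha ET(\tilde v)-\alpha L\,E[\bar M_{t_*}(\vartheta\chi-\delta)]+\tfrac12\sum_{j=1}^4\mathcal R_j,\tag{30}$$
where
$$\mathcal R_1=\int_0^{t_*}w-\alpha\|E_{t_*}\bar Z\|_w^2,\qquad\mathcal R_2=\int_{t_*}^1\Big(w-\frac1\tau\Big)(1-\alpha E\tilde F^2),$$
$$\mathcal R_3=-\alpha\|\vartheta\chi-\delta\|_w^2,\qquad\mathcal R_4=2\alpha\vartheta L\sum_kE[\chi J_k],\qquad J_k=\int_{I_k}(\varrho-1)\bar w\bar F\,dB.$$

We have $\bar M_{t_*}\chi=\delta\min(y^2,1)$. On $\{y\ge1\}$ use $T(\tilde v)\ge T(\vartheta/y)$ and (25). On $\{y<1\}$ use $T(\tilde v)\ge-Ce^{-\bar z}$. By (28), the first three terms of (30) add up to at least
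$$s_1+\log\vartheta+(1-\vartheta)L\delta-(1+L\delta)\,O^*(\lambda_*).$$

**The four remainders –** After $t_*$ we have $w\le w(t_*)\Delta/\tau$. Note also that $w(t_*)\Delta\lambda_*=L\varrho(t_*)\Delta$.

For $\mathcal R_1$, apply (15) to $1/(\lambda+\varepsilon)$ and let $\varepsilon\to0$. This gives $\mathcal R_1\ge-\int_{t_*}^1w|\bar\Gamma|$. Hence $-\mathcal R_1\preceq L\varrho(t_*)\Delta$.

For $\mathcal R_2$, note that $\tilde F$ is a supermartingale and $\tilde F_{t_*}\le Ce^{-\tilde v}\le Ce^{-\bar z}$. By (18) and (5),
$$\alpha E\tilde F_t^2\le\alpha E\tilde F_{t_*}\le\alpha P(\bar z\le0)+C\bar\nu\le1+O^*(\lambda_*).$$
Also $(E\tilde F_t)^2\log(\Delta/\tau)\le-2ET(\tilde v)\le C\log(1/\delta)$. So the integrand of $\mathcal R_2$ is nonnegative for $\tau\le\delta^{C'}$, with $C'$ a large constant. Hence $-\mathcal R_2\preceq L\varrho(t_*)\Delta$.

For $\mathcal R_3$, use $0\le\chi\le\sqrt\Delta$ and (29) to get $E(\chi-E_{t^k}\chi)^2\preceq\Delta\bar\lambda_k$. Summing over the intervals gives $-\mathcal R_3\preceq L\Delta\max\varrho$.

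For $\mathcal R_4$, the variable $J_k$ is sub-Gaussian with scale $C\epsilon_kr_k$, and $E_{t^k}J_k=0$. So (29) gives
$$|E\chi J_k|\preceq\epsilon_kr_k\sqrt\Delta\,\bar\lambda_k=\epsilon_k\sqrt{\tau_k\Delta}.$$

By (24), we conclude that
$$s\ge s_1+\log\vartheta+(1-\vartheta)L\delta-(1+L\delta)\,O^*\big(\mathcal E^{5/6}\Delta^{1/6}/\delta\big).\tag{31}$$

### D. Matching the two bounds

Since $\mathcal E\le C\delta$, the $O^*$ term in (31) tends to zero. Comparing (26) and (31) at $\vartheta=1/2$ shows that $L\delta$ is bounded. Any limit point $\Lambda$ of $L\delta$ then satisfies $\log\vartheta+(1-\vartheta)\Lambda\le0$ for every $\vartheta>0$. Hence $L\delta\to1$.

The comparison at $\vartheta=1$ now reads $\mathcal E\preceq\mathcal E^{5/6}\Delta^{1/6}$. Therefore
$$\mathcal E\preceq\Delta,\qquad s=s_1+O^*(\lambda_*).\tag{32}$$

**The Parisi function –** By Lemma 7, $\lambda/\delta\to\bar\lambda$ locally uniformly. By concavity, $x/\delta\to\bar x=:x_J$ at continuity points. Concavity also places $\bar x(1-\tau)$ between $\bar\lambda(1-\tau)/\tau$ and the slope of the chord over $[1-\tau^{1-\varepsilon},1-\tau]$. With Proposition 6, this proves Theorem 2(4).

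**The free-volume law –** We compare $E[\log y;y\ge1]$ with $E[\log(\bar M_1/r_*);\mathcal C]$. Proposition 6 bounds $\mathcal F$ near zero by a positive power, so $\log f$ has all moments. Let $R=\delta^{-\varepsilon}$.

On $\{y\ge R\}$, write $\bar M_1/r_*=y+J$, where $J$ is conditionally centered and sub-Gaussian with scale $O^*(1)$. Expanding the logarithm to second order, the difference is $O^*(E[y^{-2};y\ge1])=O^*(\lambda_*)$.

On $\{y<R\}$, both expectations are over events of probability $\preceq R^2\lambda_*$, by (27). Hölder's inequality then bounds each by $O^*(R^2\lambda_*)$.

Since $\sqrt\Delta\,r_*=\delta$, we obtain
$$s_1=\log\delta+1-\tfrac12\log2\pi-E\log f+O^*(\lambda_*).$$
By concavity of $s$, this also gives $-\partial_\sigma s\sim1/\delta$. Theorem 2(3) is proved.

### E. The cage size and the $N$-th gap

Let $R=\delta^{-\varepsilon}$. At $\tau=R\Delta$, Lemma 7, (32) and Proposition 6(2) give $\tau w\succeq R^{2/3}$. But $\tau w=1$ on $[q_M,1)$. So $1-q_M\le R\Delta$ for small $\delta$.

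For the lower bound, consider the supermartingale $\omega_t=\min(2F_t,1)$. By (11),
$$\alpha E\omega_t\ge\alpha EF_{q_M}=1+K(1-q_M)>1\qquad(t\le q_M).\tag{33}$$
We show that $\alpha E\omega_t<1$ at $\tau=\Delta/R^3$.

**The contacts just before $t_*$ –** By (32), there are times $t_-<t_+$, with $\tau_-\in[R\Delta,2R\Delta]$ and $\tau_+\in[\Delta,2\Delta]$, at which
$$E(F-\bar F)^2\preceq\bar\lambda\,\Delta/\tau .$$
With (18), this gives $E(F_{t_+}-1_{\mathcal C})^2\preceq\lambda_*$ and $\nu(t_+)\preceq\lambda_*$. Here $\mathcal C$ is the contact event of the critical solution. By (5),
$$\alpha E\omega_{t_+}\le\alpha P(z_{t_+}\le0)+C\nu(t_+)\le1+O^*(\lambda_*).\tag{34}$$

**Many of them are weak –** Let $\eta=\delta^{\varepsilon'}$ with $\varepsilon'$ much smaller than $\varepsilon$. By (23), the event $\mathcal C\cap\{\bar F\bar U\ge\eta\text{ at }t_-\}$ has probability $\succeq\eta^4\bar\lambda(t_-)$. By Proposition 6(2), $\bar\lambda(t_-)\succeq R^{1/6}\lambda_*$.

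We remove three parts of this event, each of much smaller probability:

- The part where $|F-\bar F|\ge\eta/2$ at $t_-$. It has probability $\preceq\bar\lambda(t_-)/(R\eta^2)$.
- The part where $F_{t_+}<1/2$. It has probability $\preceq\lambda_*$.
- The part of the remainder where $M_{t_+}>R/\sqrt\Delta$. This is negligible. Indeed $w\preceq1/\Delta$ on $[0,t_*]$, so $U_{t_-}\ge\eta/2$ gives $M_{t_-}\preceq\sqrt{R/(\eta\Delta)}$. The increment up to $t_+$ is sub-Gaussian with scale $O^*(\sqrt{R/\Delta})$.

Therefore
$$P\big(F_{t_+}\ge\tfrac12,\ M_{t_+}\le R/\sqrt\Delta\big)\ge R^{1/7}\lambda_*.$$

**The weak contacts open –** Take $t$ with $\tau=\Delta/R^3$. Since $w\ge1/\tau$, we have $\int_{t_+}^tw^2\ge R^3/(2\Delta)$. On the last event, (7) shows that $F$ falls to $1/4$ before time $t$ with conditional probability at least $1/2$. So on this event $\omega_{t_+}=1$ and $E_{t_+}\omega_t\le3/4$. With (34),
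$$\alpha E\omega_t\le1-\tfrac14R^{1/7}\lambda_*.\tag{35}$$
By (33), $t>q_M$. Hence $1-q_M\ge\Delta/R^3$, which proves Theorem 2(1).

**The $N$-th gap –** By Appendix A, the empirical gap law of a uniform solution converges to the law of $Y_1$. For $t\ge q_M$, the conditional law of $Y_1$ is the Gaussian $N(h_t,\tau)$ conditioned to be positive. In particular $Y_1$ has a positive density on $(0,\infty)$. So the $N$-th smallest gap converges to the $h_*$ defined by $\alpha P(Y_1\le h_*)=1$.

At time $q_M$, either $z>R/2$ and $F$ is negligible, or $Y_1\le R\sqrt{1-q_M}$ up to negligible probability. By (33), $\alpha P(Y_1\le R\sqrt{1-q_M})>1$.

Now take the time $t$ of (35), and put $c_\delta=1/\log(1/\delta)$. If $z\le0$, then $F\ge2/\pi$ and $\omega_t=1$. If $0<z\le1/c_\delta$, then
$$P_t(Y_1\le c_\delta\sqrt\tau)\le3c_\delta\,\varphi(z)/\Phi(z)\le F_t\le\omega_t.$$
If $z>1/c_\delta$, this probability is negligible. So (35) gives $\alpha P(Y_1\le c_\delta\sqrt\tau)<1$.

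Hence $h_*\approx\sqrt\Delta$, and the proof of Theorem 2 is complete. ∎

## VI. The jamming limit from the UNSAT phase

### A. Gaps, forces and energy

Let $\psi$ be bounded and Lipschitz. Apply (A2) of Appendix A at $\sigma_J$ with the weight $k\bar w$. By (8) and (16), for any $k>0$ and up to $o(1)$ in probability,
$$\max_{\vec X}\frac1N\sum_i\psi(h_i)\le\alpha E\sup_{v\in\mathbb R}\Big\{\psi(v)-k\bar M_1v-\frac{k\bar w(0)}2(v-\bar Y_1)^2\Big\}.\tag{36}$$
Here the gaps are taken at margin $\sigma_J$. By monotone approximation, (36) also holds for the two functions used below. As in [7], we identify a law by perturbing with a bounded Lipschitz test function $\psi_0$, with both signs of the perturbation.

Take $k=1$ and $\psi=\varepsilon\psi_0-jv_-^2$. As $j\to\infty$, the limit of the right side of (36) is at most $\alpha\varepsilon E\psi_0(\bar Y_1)+C\varepsilon^2$. This proves Theorem 1(1).

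Next take $k=\delta/Ef^2$ and $\psi=\delta^2(\varepsilon\psi_0(r)-r^2/2)$, where $r=(v-\delta)_-/\delta$. Drop the last term in (36) and use $v\ge\delta(1-r)$. The right side is at most
$$\delta^2\Big[-\frac1{2Ef^2}+\alpha\varepsilon\,E\psi_0\Big(\frac{\bar M_1}{Ef^2}\Big)+C\varepsilon^2\Big].\tag{37}$$
At $\varepsilon=0$ this gives $e(\sigma_J+\delta)\ge\delta^2/(2Ef^2)$ for every $\delta>0$.

For the matching upper bound, take a weight $w$ in (2) that is optimal up to $o(\delta^2)$, and write $w/(1+w)=\delta\hat w$. Then $w\ge\delta\hat w+\delta^2\hat w^2$. Using the trial $\bar Z+\delta$, together with (15) and $\alpha E\bar Z=1/\bar w(0)$, we get
$$\frac{2e}{\delta^2}\le(2+C\delta)\frac{\hat w(0)}{\bar w(0)}-\int\hat w^2+o(1).$$
Since $\int\hat w^2\ge\hat w(0)^2$, the weights $\hat w$ are bounded in $L^2$. Along a subsequence they converge, locally uniformly and in $L^1$, to a weight $w_\infty$. It is nonzero by the lower bound on $e$.

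We have $\alpha Q_{\sigma_J+\delta}(\hat w)\ge\int\hat w$. Use as a trial the minimizer for $w_\infty$, shifted by $\delta$. Its integrand is bounded, so in the limit $\alpha Q_{\sigma_J}(w_\infty)\ge\int w_\infty$. By the uniqueness in Sec. IV A, $w_\infty=k\bar w$ for some $k$. Then (16) gives
$$\limsup\,2e/\delta^2\le2k-k^2Ef^2\le1/Ef^2 .$$
So $e\sim\delta^2/(2Ef^2)$, and convexity gives the pressure. Evaluating (37) at a ground state gives the force law. This completes the proof of Theorem 1. ∎

### B. The exponents

The first part of Corollary 3 follows by substituting $G(u)=u^{1-\gamma+o(1)}$ into Theorems 1 and 2. It remains to connect with Fact B.

Condition (12) holds at $\sigma=-1$ and $\alpha=2.2$, where $F_0+m_0^2<0.454$. So $\alpha_c>2$. Adding $\eta N$ constraints raises $e$ by at most $C\eta$, as one sees by keeping the old ground state. Hence $e=0$ at $(\alpha_c,-1)$, and $\sigma_J(\alpha_c)\ge-1$.

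If this inequality were strict, (13) would give $\mathcal P_\sigma(w)\ge cw(0)-C$ for some $\sigma>-1$. Since $Q_\sigma(w)\le Cw(0)$, the entropy at this $\sigma$ would stay finite for $\alpha$ slightly above $\alpha_c$. That contradicts Fact B. So $\sigma_J(\alpha_c)=-1$.

In the limit that defines $G_J$, the Gibbs configurations have vanishing energy per variable. Discard the constraints beyond $\alpha_cN$ and apply Theorem 1(1). This gives $G(u^-)\le G_J(u)\le G(u)$. So $G$ has the exponent $\gamma$ of Fact B, and $\kappa=2/(1+\gamma)$ lies in the stated interval. ∎

## VII. Conclusions

Along the whole non-convex jamming line, the gap distribution at the threshold determines the critical behavior of the SAT phase. It fixes the cage size, the $N$-th gap and the Parisi function. The scaling parameter of [1] is proportional to the distance from the line, and so is the pressure on the UNSAT side. At margin $-1$, all three exponents $\gamma$, $\theta$ and $\kappa$ are now established.

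Some questions remain open. At other margins we prove the scaling relations and the bounds $4/3\le\kappa\le3/2$ for the upper and lower exponents, but not that $G$ is a power law with the same $\gamma$. We have defined $q_M$ through the variational problem, as in [1], and have not identified it with an overlap at finite $N$. The finite-$N$ form of the cage exponent proved here is the statement on the $N$-th gap. Finally, we expect that the factors $\delta^{o(1)}$ can be replaced by constants.

## Appendix A: From the finite system to the variational formulas

**Controls and norms –** Let $w\in\mathcal A$ and $Z=EZ+\int\zeta\,dB$. Put $u^*_t=w(0)EZ+\int_0^tw\zeta\,dB$. The stochastic Fubini theorem gives $\int xu^*=Z$ and $E\int x(u^*)^2=\|Z\|_w^2$. For any other control with $\int xu=Z$, and for $r<1$,
$$E\int xu_tu^*_{t\wedge r}\,dt=E[Zu_r^*]=\|E_rZ\|_w^2=E\int x(u^*_{t\wedge r})^2dt .$$
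By Cauchy–Schwarz, $E\int xu^2\ge\|Z\|_w^2$. So the supremum in (1) equals
$$V_\psi(w)=\sup_Z\big\{E\psi(B_1-\sigma+Z)-\tfrac12\|Z\|_w^2\big\}.$$

**The harmonic potential –** Let $v(h)=h_-^2/2$, $v_j=\min(v,j)$ and $d_j=E(v-v_j)(B_1-\sigma)$, so that $d_j\to0$. Interpolate linearly between $v_j$ and $v$. The Boltzmann factor of a constraint increases with its gap, while $v-v_j$ decreases. Apply Chebyshev's correlation inequality under the Gibbs measure without that constraint. It gives $E\langle(v-v_j)(h_i)\rangle\le d_j$.

Thus truncation raises the log partition function per variable by an amount of mean at most $\alpha\beta d_j$. It raises $V$ by at most $\beta d_j$, because for increasing $\psi$ one may restrict to nonnegative controls. So Fact A holds for $\psi=-\beta v$.

For any $Y$ we have $EY_-^2=\min\{E\tilde Z^2:Y+\tilde Z\ge0\}$. Minimizing over the splitting of each martingale integrand gives
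$$\lim\frac1N\log\int e^{-\beta H}d\mathrm{Vol}=\inf_{w\in\mathcal A}\Big\{\frac12\int\Big(w-\frac1\tau\Big)-\frac\alpha2Q_\sigma\Big(\frac1{\lambda+1/\beta}\Big)\Big\}\ \ge\ s(\sigma).\tag{A1}$$

**Zero temperature –** With high probability the pattern matrix $\Xi$ has norm at most $C\sqrt N$. Then $H/N$ is $C/\sqrt N$-Lipschitz on the sphere. So the free energy differs from $\min H/N$ by $O(\log\beta/\beta)$.

For $w_1\in\mathcal W\cap L^1$, the trial $\max(\beta w_1,1/\tau)$ in (A1) gives the lower bound on $e$ in (2). Conversely, given $w\in\mathcal A$, put $w_1=1/(\beta\lambda+\varepsilon)$. Then
$$\int w_1\le\frac1\beta\int\Big(w-\frac1\tau\Big)+\frac{\log(1+\beta/\varepsilon)}\beta,\qquad Q_\sigma\Big(\frac1{\beta\lambda+1}\Big)\le Q_\sigma\Big(\frac{w_1}{1+w_1}\Big)+\varepsilon Q_\sigma(1).$$
This gives the upper bound.

The same trial in Fact A, applied to $\beta\psi$ with $\psi$ bounded and Lipschitz, gives
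$$\max_{\vec X}\frac1N\sum_i\psi(h_i)\le\frac12\int w_1+\alpha V_\psi(w_1)+o(1)\quad\text{in probability}.\tag{A2}$$

**Hard constraints, upper bound –** Let $\sigma<\sigma_J$, and let $w,Z$ be as in Proposition 5. Apply Fact A to $\psi_j=\varepsilon\psi_0-j\min(h_-,1)$, with $\psi_0$ bounded and Lipschitz, and use the trial $w$.

Near-maximizers $Z_j$ of $V_{\psi_j}(w)$ are bounded in $\|\cdot\|_w$, and their weak limits satisfy the hard constraint. By the projection property, $\|Z_j\|_w^2\ge\|Z\|_w^2+\|Z_j-Z\|_w^2-o(1)$. Letting $j\to\infty$, we obtain
$$\frac1N\log\int_{\{H=0\}}e^{\varepsilon\sum_i\psi_0(h_i)}d\mathrm{Vol}\le s+\alpha\varepsilon E\psi_0(Y_1)+C\varepsilon^2+o(1).\tag{A3}$$

**Hard constraints, lower bound –** We repair near-solutions. A repair argument is also used in [7], to locate the threshold. Let $\sigma'=\sigma+\varepsilon<\sigma_J$. By (A1) with $\beta$ large, for every $\eta>0$,
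$$\mathrm{Vol}\{H_{\sigma'}\le\eta N\}\ge e^{N(s(\sigma')-o(1))}.$$

For small $c$, the set $\{|u|_2=1,\ |u|_1\le c\sqrt N\}$ has Gaussian width at most $\sqrt N/4$. By Gordon's theorem [13], with high probability $|\Xi^Tu|_2\ge\sqrt N/2$ on this set. Hence $|u|_2\le C(|\Xi^Tu|_2+|u|_1)/\sqrt N$ for all $u$. By duality, every vector $r$ can be written as $\Xi d/\sqrt N+r'$, with $|d|_2\le C|r|_2$ and $|r'|_\infty\le C|r|_2/\sqrt N$.

Apply this to the violations of a configuration $\vec X$ with $H_{\sigma'}\le\eta N$. We get a $d$ with $|d|_2^2\le C\eta N$ such that all gaps of $\vec X+d$ at margin $\sigma'$ exceed $-C\sqrt\eta$.

Let $\vec g$ be a standard Gaussian vector, and let $\mathcal K$ be the symmetric convex set $\{u:|\Xi u|_\infty\le\varepsilon\sqrt N/4,\ |u\cdot\vec X|\le\rho N\}$. The Gaussian shift inequality and Šidák's lemma [14] give
$$P(\rho\vec g\in d+\mathcal K)\ge e^{-|d|_2^2/2\rho^2}P(\rho\vec g\in\mathcal K)\ge\exp\big\{-N\big(C\eta/\rho^2+o_\rho(1)\big)\big\},$$
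where $o_\rho(1)\to0$ as $\rho\to0$.

On this event, $\vec X+\rho\vec g$ has norm at least $(1-\rho-C\sqrt\eta)\sqrt N$. For small $\rho$ and $\eta$, its radial projection on the sphere is therefore a solution at margin $\sigma$. This random map preserves $\mathrm{Vol}$, by rotation invariance. Let $\eta\to0$, then $\rho\to0$, then $\varepsilon\to0$. Since $s$ is continuous below $\sigma_J$, we get $\mathrm{Vol}\{H_\sigma=0\}\ge e^{N(s-o(1))}$.

Together with (A3), this identifies the entropy. By Markov's inequality, it also shows that the gap law of a uniform solution converges to the law of $Y_1$.

## Appendix B: Proof of Lemma 4

**Construction and bounds –** Let $w$ be terminally linear. Let $\mathsf f$ solve $\dot{\mathsf f}+\frac12\mathsf f''+\frac12x(\mathsf f')^2=0$, with $\mathsf f=x^{-1}\log\Phi(z)$ near $t=1$. It is given by the Cole–Hopf formula when $x$ is a step function, and by approximation in general. Then $m=\lambda\mathsf f'$ solves (3). With $\mathcal G=\frac12\partial_h^2+bm\,\partial_h$,
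$$(\partial_t+\mathcal G)F=-bFU,\qquad(\partial_t+\mathcal G)\mu=b(3F-1)\mu.$$
Near $t=1$ we have $m=\sqrt\tau\varphi/\Phi$, which is convex with slope in $(-1,0)$ [15]. The maximum principle gives $0<F<1$ and $\mu\ge0$.

The two envelopes in (a) solve (3) with $b=0$ and $b=1/\tau$, so they bound $m$ by comparison. Convexity of $m$ turns these bounds into the stated bounds on $F$ and $U$.

The drift $bm$ has gradient at most $1/\tau$. Interior estimates in a frame moving with it give $|\partial_h^jF|\le C_j\tau^{-j/2}$. Since $F$ and $U$ are monotone, the Landau–Kolmogorov inequality on a half-line gives $\sqrt\tau\mu\le C_j\min(F,U)^{1-1/j}$. At every time, $\mu$ has mass at least $1/2$ in a fixed interval of $z$. The parabolic Harnack inequality then gives its local lower bound.

Itô's formula gives (4). The usual verification argument [12] shows that the control $u=\mathsf f'=M$ is optimal, with $Q_\sigma=-2\mathsf f(0,-\sigma)$. On the final interval, this control conditions Brownian motion to end positive. This proves (b).

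**The density –** By Girsanov's theorem, the density of $h_t$ at $h$ is
$$\frac1{\sqrt t}\,\varphi\Big(\frac{h+\sigma}{\sqrt t}\Big)\,e^{x(t)\mathsf f(t,h)}\;E\exp\Big(-\int_{[0,t]}\mathsf f(r,\mathsf b_r)\,dx(r)\Big),$$
where $\mathsf b$ is a Brownian bridge from $-\sigma$ to $h$. The last factor decreases with $h$. For $h\ge0$ we have $0\le-x\mathsf f=b\int_h^\infty m\le C$. So the density at any $h\ge\sqrt\tau$ is at most $C$ times its value anywhere in $[0,\sqrt\tau]$. This gives (5). The bound $Cw(t)/w(0)$ follows from the maximum principle for the forward equation, whose zero-order coefficient is $bF\le b$.

For (6), let $\Psi(r,h)=E[\psi(h_t)e^{\int_r^tbF}\mid h_r=h]$. Differentiating its equation gives $(\partial_r+\mathcal G)\Psi'=b\mu\Psi\ge0$. Hence $E\psi'(h_t)\ge\Psi'(0,-\sigma)$. By Bismut's integration by parts formula on $[0,1/2]$, the right side equals $E[\psi(h_t)e^{\int_0^tbF}\Theta]$, where $\Theta$ has bounded moments of all orders. Since $e^{\int_0^tbF}\le w(t)/w(0)$, Hölder's inequality gives (6).

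**Part (d) –** The process $M\ge0$ is a Brownian motion run with the clock $\int w^2F^2$. If $F>k$ on $[t,r]$, this Brownian motion stays nonnegative for a time $k^2\int_t^rw^2$. The reflection principle gives the first inequality in (7). For the second, Itô's formula bounds the drift of $(FU)^2$ below by $-2b(FU)^2-2\mu^2FU\ge-C(FU)^2/\tau$.

**Square integrable weights –** Suppose terminally linear weights converge locally uniformly on $[0,1)$. Then $b$ converges almost everywhere. Along a subsequence, $m$ converges with all its $h$-derivatives, and the diffusions converge by Gronwall's lemma. Equations (3)–(7) and the bounds in (a) and (c) persist. Every $w\in\mathcal W\cap L^2$ is such a limit, of the weights $\max(w,1/(j\tau))$.

For such $w$, the martingales $M$ and $Y$ converge in $L^2$. On $\{Y_1>0\}$ we have $h_t\to Y_1$, so $F_1=M_1=0$ by (a). Itô's isometry gives (8). Since $M_1\ge0$ and $M_1Y_1=0$, (8) shows that $Z$ is the minimizer.

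On $\{Y_1=0\}$ we have $\Phi(z_t)\le P_t(Y_1>0)\to0$. So $z_t\to-\infty$ and $F_1=1$. On the same event, (7) gives $\Phi(-2M_t/\ell)\le P_t(F_1=0)\to0$, so $M_t/\ell\to\infty$. Therefore $P_t(M_1>0)\ge M_t^2/(M_t^2+\ell^2)\to1$, and $M_1>0$. This proves (e). ∎
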